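# Convex penalties attain the minimax error exponent for two symmetric matrix normal clusters with known covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what regularizing the means can achieve in clustering matrix normal data with a known common covariance. For a fixed number of clusters with known weights and an arbitrary set of admissible means, the minimax misclustering rate is $\exp(-G/8)$, where $G$ is the largest improvement over the zero estimator that a denoiser can guarantee. This holds in every dimension, up to constants, factors $1\pm\varepsilon$ in the exponent and the sample size $n$, and an additive term exponentially small in $n$. For two equally weighted clusters with opposite means, we bound the error of the penalized likelihood for every even convex penalty, and prove that every set of means has such a penalty attaining the minimax exponent in the same sense. In this two-cluster model, when the dimension is much larger than $n\log n$, we find the sharp exact recovery thresholds over $\ell_1$ balls and, for square matrices, nuclear norm balls. The $\ell_1$ and nuclear norm penalties miss these thresholds at every fixed tuning level that keeps a positive fraction of the entries or singular values. Our likelihood results concern global maximizers, and we make no computational claim.

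## 1. Introduction

Multichannel brain recordings and images come as matrices, often with far more entries than there are observations. Gao, Shen and Ombao (2018) clustered such data with a matrix normal mixture whose means are penalized by the $\ell_1$, $\ell_2$ or nuclear norm, extending Pan and Shen (2007). In their stroke experiment, a nuclear norm penalty raised the adjusted Rand index from 0.507 to 1.000. Their theory gives parameter consistency in fixed dimension, which holds with or without the penalty and so does not explain this gain.

The example raises three questions: (i) what clustering error does a given penalty deliver; (ii) what is the smallest error possible under a given assumption on the means; (iii) can penalized likelihood always reach that error?

Existing answers treat one structure at a time. Without constraints, Lu and Zhou (2016) obtained the optimal exponent in moderate dimension. Giraud and Verzelen (2018) and Ndaoud (2022) identified the effect of high dimension, using the supervised problem as a benchmark. Chen and Yang (2021) and the preprint arXiv:2612.33677 treat more clusters. Jin, Ke and Wang (2017) found phase diagrams for sparse means, and Lyu and Xia (2022) attained the oracle exponent for sufficiently strong low-rank means. Regularized EM has been analyzed from good starting points (Cai, Ma and Zhang, 2019; Mai et al., 2022), and the preprint arXiv:2612.08610 studies parameter recovery by the $\ell_1$-penalized likelihood. We know of no sharp result for general penalties or general constraints. In high-dimensional regression the analogue of (iii) fails, since convex penalties can be strictly suboptimal (Celentano and Montanari, 2022).

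We answer the three questions for a known common covariance. Questions (i) and (iii) are treated for two equally weighted clusters with opposite means, and (ii) for any fixed number of clusters with known weights.

- Theorem 1 bounds the clustering error of any even convex penalty through its proximal map. Theorem 2 gives a high-dimensional regime in which the exponent of this bound is exact.
- Theorem 3 expresses the minimax exponent of an arbitrary set of means through a denoising problem.
- Theorem 4, the main result, shows that every set of means has a convex penalty attaining this exponent, up to factors $1\pm\varepsilon$ in the exponent and the sample size.

Sections 2 and 3 set up the model and the estimator. Section 4 proves these four theorems. Section 5 works out $\ell_1$ and nuclear norm balls, and Section 6 concludes.

## 2. Background on Matrix Normal Mixtures and Denoising

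Let $z_1,\dots,z_n$ be independent labels in $\{1,\dots,k\}$ with known probabilities $\pi_j\ge w>0$. Given the labels, the $Y_i\sim MN_{r,p}(M_{z_i},U,V)$ are independent, with $U,V$ known and positive definite. The map $Y\mapsto U^{-1/2}YV^{-1/2}$ preserves convexity of penalties, so we assume
$$Y_i=M_{z_i}+Z_i .$$
The letter $Z$ always denotes a matrix of independent standard normal entries. We write $d=rp$, use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and let $\Phi$ be the standard normal distribution function.

The loss $\ell(\hat z,z)$ is the fraction of wrong labels, minimized over renamings of the clusters. For a nonempty set $\mathcal M$ of tuples $(M_1,\dots,M_k)$, put
$$R_n(\mathcal M)=\inf_{\hat z}\sup_{\mathcal M}\mathbb E\,\ell(\hat z,z),$$
where $\hat z$ may be randomized. As in Ndaoud (2022), exact recovery means that the expected number of errors tends to zero.

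<u>On the denoising gain</u>

The *experiment at time $t$* consists of independent observations $X_j=M_j+Z_j/\sqrt{t\pi_j}$, $j\le k$. With $\delta=M_j-M_l$, define
$$G_t(\mathcal M)=\min_{j\ne l}\ \sup_{\hat\delta}\ \inf_{\mathcal M}\left\{\|\delta\|^2-\mathbb E\|\hat\delta(X)-\delta\|^2\right\}.\tag{1}$$
By adding and subtracting Gaussian noise, the experiment at time $t_1+t_2$ can be split into independent experiments at times $t_1$ and $t_2$. Randomizing $\hat\delta$ does not help, by Jensen's inequality, so $G_t$ is nondecreasing in $t$.

<u>On the Gaussian inequalities</u>

We use four standard facts.

- **(G1)** If $\mathbb P(Z\in A)\ge1/2$ and $s>0$, then $\mathbb P\{\operatorname{dist}(Z,A)\ge s\}\le\Phi(-s)$ (Borell, 1975). Also, a 1-Lipschitz function of $Z$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- **(G2)** For locally Lipschitz $f$ and $m\ge1$, the $L^m$ norm of $f(Z)-\mathbb Ef(Z)$ is at most $2\sqrt m$ times that of $\|\nabla f(Z)\|$ (Pisier, 1986).
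- **(G3)** If $Z,Z'$ are $\rho$-correlated with $0\le\rho<1$, then $\mathbb P(Z\in A,Z'\in A')\ge\{\mathbb P(Z\in A)\mathbb P(Z'\in A')\}^{1/(1-\rho)}$ (Borell, 1982).
- **(G4)** If $A$ and its complement have positive measure, then $x\mapsto\sigma\Phi^{-1}\{\mathbb P(x+\sigma Z\in A)\}$ is 1-Lipschitz (see Salman et al., 2019).

## 3. Penalized Mixture Clustering

In the *symmetric model*, $Y_i=z_iM+Z_i$ with uniform signs $z_i$, and $M$ lies in a nonempty set $\Theta$. The experiment at time $t$ is then equivalent to observing $M+Z/\sqrt t$, and $\delta=2M$. We write $R_n(\Theta)$ and $G_t(\Theta)$.

A *penalty* is an even, convex, lower semicontinuous function $P:\mathbb R^{r\times p}\to[0,\infty]$ with $P(0)=0$. Tuning constants are absorbed into $P$. Up to a term free of $B$, the penalized mixture log-likelihood divided by $n$ is
$$Q(B)=\frac1n\sum_{i=1}^n\log\cosh\langle B,Y_i\rangle-\frac12\|B\|^2-P(B).$$
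Let $\hat B$ be any measurable global maximizer. Put $\hat z^P_i=\operatorname{sign}\langle\hat B,Y_i\rangle$, with ties broken arbitrarily.

<u>On the proximal map</u>

Define
$$\varphi(x)=\max_B\left\{\langle B,x\rangle-\tfrac12\|B\|^2-P(B)\right\}.$$
The maximizer $\eta(x)$ is the penalized least squares denoiser, or proximal map. The function $\varphi$ is even and convex, and $\nabla\varphi=\eta$ is 1-Lipschitz (Moreau, 1965). Set
$$F(\rho)=\mathbb E\,\varphi(\rho M+Z/\sqrt n),\qquad N=\max_{0\le\rho\le1}\mathbb E\|\eta(\rho M+Z/\sqrt n)\| .$$
Then $F$ is even and convex, and $F'(\rho)=\mathbb E\langle\eta(\rho M+Z/\sqrt n),M\rangle$ is $\|M\|^2$-Lipschitz. Thus $F'/N$ measures the component of $M$ along the direction of the denoiser.

## 4. Theory

We begin with a bound for a given penalty.

**Theorem 1.** *There is an absolute constant $C_0$ such that, in the symmetric model, for all $n,r,p,M$, every penalty $P$ and every $0<\varepsilon\le1/2$,*
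$$\mathbb E\,\ell(\hat z^P,z)\le\Phi(-s)+3\cdot2^{-n},\qquad s=\frac{F'(1-\varepsilon)}{N+4}-\frac{C_0}{\varepsilon}.$$

*Proof.* Since $\ell\le1/2$, we may assume $s>0$. Condition on $z$.

*Step 1: the direction of $\hat B$.* For $u\in\{\pm1\}^n$ put $X(u)=n^{-1}\sum u_iY_i$ and $\rho(u)=n^{-1}\sum u_iz_i$. Then $X(u)$ is distributed as $\rho(u)M+Z/\sqrt n$. Apply (G2) with $m=n$, first to $\|\eta\|$ and then to $\varphi$. Markov's inequality gives, for $|\rho|\le1$ and an absolute $C$,
$$\mathbb P\{|\varphi(\rho M+Z/\sqrt n)-F(\rho)|>C(N+1)\}\le4^{-n}.\tag{2}$$
If $\rho(u)\ge0$, then $|\rho(u)-\varepsilon|\le1-\varepsilon$. By (2), (G1) and a union bound, with probability at least $1-3\cdot2^{-n}$ we have $\varphi(X(z))\ge F(1)-C(N+1)$ and, for all such $u$,
$$\varphi(X(u)-\varepsilon M)\le F(1-\varepsilon)+C(N+1),\qquad\|\eta(X(u))\|\le N+2 .$$

Work on this event. Let $u=\hat z^P$, and change the sign of $(\hat B,u)$ if needed so that $\rho(u)\ge0$. Because $|x|-\log2\le\log\cosh x\le|x|$,
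$$\langle\hat B,X(u)\rangle-\tfrac12\|\hat B\|^2-P(\hat B)\ \ge\ Q(\hat B)\ \ge\ \max_{u'}\varphi(X(u'))-\log2 .\tag{3}$$
Strong concavity gives $\|\hat B-\eta(X(u))\|^2\le2\log2$, so $\|\hat B\|\le N+4$. Using $\hat B$ as a candidate in the definition of $\varphi$, we also obtain
$$\varphi(X(u)\pm\varepsilon M)\ge\varphi(X(z))-\log2\pm\varepsilon\langle\hat B,M\rangle.\tag{4}$$
Take the minus sign and use $F(1)-F(1-\varepsilon)\ge\varepsilon F'(1-\varepsilon)$. For a suitable $C_0$, this places $\hat B$ in the nonrandom compact set
$$\mathcal K=\{B:\|B\|\le N+4,\ \langle B,M\rangle\ge s(N+4)\}.$$

*Step 2: the label of one observation.* Fix $i$, condition on the other observations, and put $y=z_iY_i$. Then $nQ(B)$ equals
$$W(B,y)=Q_0(B)+\log\cosh\langle B,y\rangle,$$
where $Q_0$ is upper semicontinuous and free of $y$. We may assume that $Q_0$ is finite somewhere on $\mathcal K$, as otherwise the event of Step 1 fails.

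Let $A$ be the closed set of $y$ for which some maximizer $B$ of $W(\cdot,y)$ over $\mathcal K$ has $\langle B,y\rangle\ge0$. Since $W$ is even in $y$, the sets $A$ and $-A$ cover the space. Hence $\mathbb P(Z\in A)\ge1/2$.

Take $y\in A$ with such a $B$, and let $y'=y+M+e$ with $\|e\|<s$. Every element of $\mathcal K$ has positive inner product with $M+e$. If a maximizer $B'$ at $y'$ had $\langle B',y'\rangle\le0$, we would get
$$W(B',y')<W(B',y)\le W(B,y)<W(B,y')\le W(B',y'),$$
which is impossible. So a maximizer over $\mathcal K$ can misclassify $M+Z$ only if $\operatorname{dist}(Z,A)\ge s$. By (G1) this has probability at most $\Phi(-s)$. Averaging over $i$ finishes the proof. $\square$

**Remark 1.** For $P=0$, Theorem 1 gives the signal-to-noise ratio $\|M\|^2/(\|M\|^2+d/n)^{1/2}$ of Ndaoud (2022), to first order. If $\|M\|\to\infty$ and $\mathbb E\|\eta(\rho M+Z/\sqrt n)-\rho M\|=o(\|M\|)$ uniformly in $\rho\in[0,1]$, it gives the oracle value $s=(1-o(1))\|M\|$. So risk bounds for a penalized denoiser translate directly into clustering bounds.

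The exponent of Theorem 1 is exact in high dimension when the penalty keeps a fixed fraction of both signal and noise.

**Theorem 2.** *In the symmetric model, let $n\to\infty$ with $r,p,M,P$ depending on $n$. Suppose that $\|M\|^2=o(d/n)$, $N^2\ge cd/n$ and $F'(1)\ge c\|M\|^2$ for a fixed $c\in(0,1]$. If $s=F'(1)/N$ satisfies $s\to\infty$ and $s^2=o(n)$, then*
$$\mathbb E\,\ell(\hat z^P,z)=\exp\{-(1+o(1))s^2/2\}.$$

*Proof.* We have $s\le\|M\|=o(N)$. Take $\varepsilon=s^{-1/2}$, so that $F'(1\pm\varepsilon)=(1+o(1))sN$. Theorem 1 gives the upper bound.

For the lower bound, keep the notation of the previous proof and let $B_0=\eta(X(z)-z_iY_i/n)$, which does not depend on $Y_i$. Inequality (2) now holds for $|\rho|\le2$ with a larger constant. Union bounds over $u$ give the following outside an event of probability $O(2^{-n})$.

- By (3), $F(\rho(u))\ge F(1)-O(N)$. As $F$ is nondecreasing on $[0,1]$ and $F'\ge sN/2$ on $[1-c/2,1]$, we get $1-\rho(u)=O(1/s)$.
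- By (G1), $\|X(u)-X(z)\|\le\|M\|+\{2(1-\rho(u))\}^{1/2}(\sqrt{d/n}+2)=o(N)$. Similarly $\|Y_i\|/n=o(N)$ and $\|\eta(X(z))\|=(1+o(1))N$.
- By (4) with the plus sign, $\langle\hat B,M\rangle\le F'(1+\varepsilon)+O(N/\varepsilon)=(1+o(1))sN$.

Thus, for a nonrandom $\theta\to0$, we have $\|B_0\|\ge(1-\theta)N$ and
$$\hat B\in\mathcal K'=\{B:\|B-B_0\|\le\theta N,\ \langle B,M\rangle\le(1+\theta)sN\}.$$

Condition on values of the other observations for which $\|B_0\|\ge(1-\theta)N$ and $Q_0$ is finite somewhere on $\mathcal K'$. Put
$$\Psi(y)=\max_{B\in\mathcal K'}\{Q_0(B)+\langle B,y\rangle\},\qquad D(y)=\Psi(y)-\Psi(-y).$$
If $\hat B\in\mathcal K'$ and $\langle\hat B,y\rangle\ge0$, then $\Psi(y)\ge nQ(\hat B)\ge\Psi(-y)-\log2$. So, off the exceptional event, $D(y)<-\log2$ forces $u_i\ne z_i$.

Now $D(M+Z)\le D(Z)+2(1+\theta)sN$. The function $D(Z)-2\langle B_0,Z\rangle$ is odd and $2\theta N$-Lipschitz, so it exceeds $4\theta sN$ with probability at most $e^{-2s^2}$. Therefore
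$$\mathbb P\{D(M+Z)<-\log2\}\ge\Phi(-(1+o(1))s)-e^{-2s^2}.$$
Average over the other observations and over $i$, and subtract $O(2^{-n})$. $\square$

We next turn to the best possible error. The gain (1) is an expectation and could be driven by rare events. The following lemma turns it into a guarantee with high probability. Its last step is an exponential weights argument in the style of Catoni (2007). In the rest of this section, $c$ and $C$ depend only on $\varepsilon$ and $\pi$.

**Lemma 1.** *Let $0<\varepsilon\le1/2$, $0<t\le n$, $4\le g<G_t(\mathcal M)$ and $n\ge C$. For each $j\ne l$ there is a randomized function $v$ of the experiment at time $t+\varepsilon n$, with $\|v\|\le1$, such that throughout $\mathcal M$*
$$\mathbb P\{\langle v,\delta\rangle\ge(1-2\varepsilon)\sqrt g\}\ge1-3e^{-g}.$$

*Proof.* Take $\hat\delta$ with gain at least $g$ in (1), and let $v_0=\hat\delta/\|\hat\delta\|$, or $0$ if $\hat\delta=0$. Since $2\langle\hat\delta,\delta\rangle-\|\hat\delta\|^2\le\langle v_0,\delta\rangle_+^2$, we have $\mathbb E\langle v_0,\delta\rangle_+^2\ge g$. Fix the means and put $b_0=(1-\varepsilon)\sqrt g\ge1$. There is $b\ge b_0$ with
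$$p_0:=\mathbb P\{\langle v_0,\delta\rangle\ge b\}\ge\varepsilon/(2b^3),$$
for otherwise integrating the tail would give $\mathbb E\langle v_0,\delta\rangle_+^2\le b_0^2+\varepsilon/b_0<g$. Call $v$ *good* if $\langle v,\delta\rangle\ge b$. The construction below does not use $b$.

Split the data into experiments at times $t+\varepsilon n/2$ and $\varepsilon n/2$. Adding noise to the first produces an experiment at time $t$. Let $\nu$ be the conditional law of the resulting $v_0$ given the first experiment. The two standardized noises have correlation $\rho\le(1+\varepsilon/2)^{-1/2}$. Put $p_1=(p_0e^{-g})^{1/(1-\rho)}$. The probability that $v_0$ is good while $\nu(\text{good})<p_1$ is at most $p_1$. By (G3), $\mathbb P\{\nu(\text{good})<p_1\}\le e^{-g}$.

The second experiment gives $D=\delta+\tau Z$ with $\tau^2\le C/n$. Let $\kappa=\sqrt g/\tau$, let $\nu'(dv')\propto e^{\kappa\langle v',D\rangle}\nu(dv')$, and output the mean $v$ of $\nu'$. The Gibbs variational principle, used with equality for $D$ and as an inequality for $\tau Z$, gives
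$$\kappa\langle v,\delta\rangle\ge\log\int e^{\kappa\langle v',D\rangle}d\nu-\log\int e^{\kappa\tau\langle v',Z\rangle}d\nu .$$
By Markov's inequality, the second logarithm is at most $3g/2$ with probability at least $1-e^{-g}$. By Jensen's inequality, the first is at least $\log\nu(\text{good})+\kappa\langle\bar v,D\rangle$, where $\bar v$ is the $\nu$-mean of the good vectors. Also $\langle\bar v,D\rangle\ge b-\tau\sqrt{2g}$ with probability at least $1-e^{-g}$. On the three events together,
$$\langle v,\delta\rangle\ge b-C\tau(\sqrt g+\log b)\ge(1-C\tau)b\ge(1-2\varepsilon)\sqrt g .\qquad\square$$

**Theorem 3.** *Fix $k\ge2$, the weights $\pi$ and $\varepsilon\in(0,1)$. For all $n,r,p$ and every $\mathcal M$,*
$$c\,e^{-(1+\varepsilon)G_{(1+\varepsilon)n}(\mathcal M)/8}-Ce^{-cn}\ \le\ R_n(\mathcal M)\ \le\ Ce^{-(1-\varepsilon)G_{(1-\varepsilon)n}(\mathcal M)/8}+Ce^{-cn}.$$
*The lower bound also holds with $G_{(1+\varepsilon)n}$ replaced by $\mathbb E\|\mathbb E(\delta\mid X)\|^2$. Here $X$ is the experiment at time $(1+\varepsilon)n$, the pair $j\ne l$ is arbitrary, and the means have any finitely supported prior that gives $\mathcal M$ probability at least $1-c$.*

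*Proof.* We may take $\varepsilon$ small and $n$ large. By monotonicity in time, it suffices to prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$.

*Lower bound.* Take a clustering rule with maximal risk at most $R_n+e^{-n}$, and apply it to the data in random order. Given $n-1$ labelled observations and a new one, cluster all $n$, rename the clusters to agree best with the known labels, and report the new label.

To bound the error of this classifier, let each $i$ in turn be the new point, and put $e=n\ell(\hat z,z)$. The renaming chosen without $i$ makes at most $e$ errors on the other points. If it errs at $i$, then at most $e+1$ points share the pair $(\hat z_i,z_i)$. The overall best renaming is correct on at most $k$ such pairs, so there are at most $e+k(e+1)$ such $i$. If $e=0$, any such $i$ is alone in its class. By exchangeability, the error probability is at most $C(R_n+e^{-cn})$.

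Split $X$ into experiments at times $(1+\varepsilon/2)n$ and $\varepsilon n/2$. By sufficiency, the first lets us simulate $n-1$ labelled observations, unless a simulated class size exceeds $(1+\varepsilon/2)n\pi_j$. That has probability at most $Ce^{-cn}$. Let $A$ be the set of points that the resulting classifier assigns to $j$. Throughout $\mathcal M$,
$$\mathbb P(M_j+Z\notin A)+\mathbb P(M_l+Z\in A)\le\beta:=C(R_n+e^{-cn}).$$

We are done if $\beta\ge\varepsilon/2$. Otherwise put $\tau^2=2/(\varepsilon nw)\le\varepsilon$ and $\sigma^2=1-\tau^2$, and define $s>0$ by $\Phi(-s/\sigma)=\beta/\varepsilon$. Let $f$ be the function in (G4) truncated to $[-s,s]$; it is constant if $A$ or its complement is null. By Markov's inequality,
$$\mathbb P\{f(M_j+\tau Z)<s\}+\mathbb P\{f(M_l+\tau Z)>-s\}\le\varepsilon .$$
From the second experiment we can simulate $M_l+T\delta+\tau Z$ with $T$ uniform on $[0,1]$. Let $v$ be the gradient of $f$ there. Then $\|v\|\le1$ and
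$$\mathbb E\langle v,\delta\rangle=\mathbb Ef(M_j+\tau Z)-\mathbb Ef(M_l+\tau Z).$$
This is at least $2s(1-\varepsilon)$ on $\mathcal M$ and at least $-2s$ everywhere. The estimator $\hat\delta=2s(1-\varepsilon)v$ shows that $G_{(1+\varepsilon)n}\ge4s^2(1-\varepsilon)^2$. For a prior giving $\mathcal M$ probability at least $1-\varepsilon$, we get $\mathbb E\|\mathbb E(\delta\mid X)\|\ge\mathbb E\langle v,\delta\rangle\ge2s(1-3\varepsilon)$. Substituting either bound into $\beta=\varepsilon\Phi(-s/\sigma)$ proves the claim.

*Upper bound.* Take $g<G_{(1-3\varepsilon)n}$, which we may assume exceeds a large constant. We first build a classifier from $n-2$ unlabelled observations. Divide them into a set $I_1$ of size $\lfloor(1-\varepsilon)n\rfloor$ and the rest, $I_2$.

Consider every labelling of $I_1$ whose class sizes are at least $(1-2\varepsilon)n\pi_j$. Add noise to its class averages so that, if the labelling is correct, they form the experiment at time $(1-2\varepsilon)n$. Apply Lemma 1 for every ordered pair. This produces a set $\mathcal V$ of at most $k^{n+2}$ vectors, independent of the data in $I_2$. Except with probability $Ce^{-g}+Ce^{-cn}$, the following hold:

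- every ordered pair has some $v\in\mathcal V$ with $\langle v,\delta\rangle\ge(1-2\varepsilon)\sqrt g$;
- every class has at least $cn$ members in $I_2$;
- $\sum_{i\in I_2}\langle v,Z_i\rangle^2\le Cn$ for all $v\in\mathcal V$, by a chi-square tail bound.

Choose labels $u_i$ and centers $\hat M_j$ minimizing $\max_{v\in\mathcal V}\sum_{i\in I_2}\langle v,Y_i-\hat M_{u_i}\rangle^2$. The minimum is at most $Cn$. Each true class $j$ shares at least $cn/k$ points with some fitted class $j'$, so $|\langle v,M_j-\hat M_{j'}\rangle|\le C$ for all $v\in\mathcal V$. As $g$ is large, $j\mapsto j'$ is a bijection.

Decide between two fitted classes along the $v\in\mathcal V$ that best separates their centers, cutting at the midpoint. Assign a new point to the class that wins all its comparisons, and arbitrarily if there is none. Up to renaming, the error probability is at most
$$\beta'=k\Phi\{-(1-2\varepsilon)\sqrt g/2+C\}+Ce^{-g}+Ce^{-cn}.$$

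For each pair of observations, build this classifier from the other $n-2$ and declare whether the two belong together. Let $\hat z$ contradict the fewest declarations. The number $D$ of ordered pairs on which the partitions $\hat z$ and $z$ disagree satisfies $\mathbb ED\le4\beta'n^2$.

Suppose every class has at least $wn/2$ members, and give each class its most frequent $\hat z$-label. A point with a different label is separated from at least half its class, so there are at most $4D/(wn)$ such points. This bounds $n\ell$ unless two classes receive the same label, in which case $D\ge(wn/2k)^2$. Either way $\ell\le CD/n^2$. Hence $R_n\le C\beta'+Ce^{-cn}$, and we let $g$ increase to $G_{(1-3\varepsilon)n}$. $\square$

We now show that a single penalized likelihood achieves the same upper bound. The starting point is the known fact that a posterior mean in Gaussian noise is the gradient of a convex function. Gribonval (2011) showed that it is the proximal map of a possibly nonconvex penalty. Convexity can be restored here because clustering needs only the direction of the denoiser.

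**Theorem 4.** *In the symmetric model, for all $n,r,p$, every $\Theta$ and every $\varepsilon\in(0,1)$, there is a convex penalty $P$, depending on these, such that*
$$\sup_{M\in\Theta}\mathbb E\,\ell(\hat z^P,z)\le Ce^{-(1-\varepsilon)G_{(1-\varepsilon)n}(\Theta)/8}+Ce^{-cn},$$
*where $c,C$ depend only on $\varepsilon$. The penalty can be chosen invariant under every linear isometry that preserves $\Theta$.*

*Proof.* As before, take $\varepsilon$ small and $n$ large. Let $g=\min\{G_{(1-3\varepsilon)n}-1,n\}$, which we may assume is large. Put $b=(1-2\varepsilon)\sqrt g/2$ and $\rho=\sqrt{1-\varepsilon}$. The observation $X=\rho M+Z/\sqrt n$ is equivalent to the experiment at time $(1-\varepsilon)n$.

*Step 1: every posterior mean is long.* Split $X$ into experiments at times $(1-2\varepsilon)n$ and $\varepsilon n$. Apply Lemma 1 to the first and to its negative, obtaining $v_+$ and $v_-$. Among $v_+$, $-v_-$ and $0$, let $v$ have the largest inner product with the second. The expected loss in $\langle v,M\rangle$ from this noisy selection is at most $C$. So for every $M\in\Theta\cup(-\Theta)$,
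$$\mathbb E(b-\langle v,M\rangle)_+\le3be^{-g}+C\le C .$$
Let $\Pi$ be a symmetric, finitely supported prior on $\Theta\cup(-\Theta)$, and let $m(X)=\mathbb E(M\mid X)$. Since $\|m(X)\|\ge\langle v,m(X)\rangle=\mathbb E(\langle v,M\rangle\mid X,v)$, Jensen's inequality gives
$$\mathbb E(b-\|m(X)\|)_+\le C.\tag{5}$$

*Step 2: a Lipschitz convex function for each prior.* We have $m=\nabla L$ for the even convex function
$$L(x)=\frac1{n\rho}\log\int\exp\{n\rho\langle M,x\rangle-n\rho^2\|M\|^2/2\}\,d\Pi(M).$$
Let $L_b(x)=\min_y\{L(y)+b\|x-y\|\}$. It is even, convex and $b$-Lipschitz. If it is differentiable at $x$ and $y$ attains the minimum, then $\nabla L_b(x)=m(y)$. Either $y=x$, or $m(y)=b(x-y)/\|x-y\|$. In the second case, monotonicity of $m$ gives $\langle m(y),m(x)\rangle\ge b^2$. In both cases,
$$\langle\nabla L_b(x),m(x)\rangle\ge\min\{\|m(x)\|^2,b^2\}\ge b^2-2b(b-\|m(x)\|)_+ .$$
By (5), the function $f=\{L_b-L_b(0)\}/b$ satisfies $\mathbb E\langle\nabla f(X),M\rangle\ge b-C$ under $\Pi$.

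*Step 3: one function for all means.* The even convex 1-Lipschitz functions vanishing at $0$ form a convex set that is compact under locally uniform convergence. On this set,
$$J(f,M)=\mathbb E\langle\nabla f(\rho M+Z/\sqrt n),M\rangle=\sqrt n\,\mathbb E\{f(\rho M+Z/\sqrt n)\langle Z,M\rangle\}$$
is linear and continuous in $f$. It is also even and continuous in $M$. By Step 2 and the minimax theorem (Sion, 1958), a single $f$ has $J(f,M)\ge b-C$ for all $M\in\Theta$. Averaging over the closure of the symmetry group of $\Theta$ makes $f$ invariant and preserves this bound.

*Step 4: the penalty.* Put $a=\sqrt b$ and
$$P(B)=\sup_x\{\langle B,x\rangle-af(x)\}.$$
This is a penalty, and it is infinite when $\|B\|>a$. Hence $N\le a$, and convex duality gives $af-a^2/2\le\varphi\le af$. Let $\rho'=(1+\rho)/2$. By convexity of $F$ and of $f$,
$$F'(\rho')\ge\frac{F(\rho')-F(\rho)}{\rho'-\rho}\ge aJ(f,M)-\frac{a^2}{1-\rho}\ge ab-Ca^2 .$$
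Theorem 1, with $1-\rho'$ in place of $\varepsilon$, applies with $s\ge b-C\sqrt b$. This gives the stated bound. $\square$

**Remark 2.** Suppose that $1\ll G_n\ll n$, and that $G_{(1\pm\varepsilon)n}/G_n\to1$ as $n\to\infty$ and then $\varepsilon\to0$. Then $R_n=\exp\{-(1+o(1))G_n/8\}$, and in the symmetric model a convex penalty attains this exponent. The set $\Theta$ itself need not be convex.

## 5. Analysis of $\ell_1$ and Nuclear Norm Balls

We return to the symmetric model and treat two cases together. In the *entrywise case*, $\|M\|_\diamond$ is the sum of the absolute entries and $q=rp$. In the *spectral case*, $r=p=q$ and $\|M\|_\diamond$ is the nuclear norm. Both norms are applied to the whitened mean. Fix $\alpha,\beta>0$, let $n\to\infty$ with $d/(n\log n)\to\infty$, and consider
$$\Theta_n=\{M:\ \|M\|^4\ge\beta d\log n/n,\quad\|M\|_\diamond^2\le\alpha q\log n\}.$$
Put $a=\sqrt{\beta/\alpha}$, $\omega=\sqrt{d/q}$ and $x=\sqrt nM/\omega$. The constraints become
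$$\|x\|_\diamond\le\Lambda,\qquad\|x\|^2\ge a\Lambda,\qquad\text{where }\Lambda=q\sqrt{\alpha n\log n/d}.$$
Note that $\Lambda\to\infty$ and $\Lambda=o(q)$. For $b\ge0$ we use the following objects, where $\mathrm{sc}$ is the semicircle law on $[-2,2]$.

| | Entrywise | Spectral |
|---|---|---|
| $\mu_b(dy)$ | $N(b,1)$ | $\dfrac{\mathrm{sc}(dy)}{1-by+b^2}$, plus mass $1-b^{-2}$ at $b+b^{-1}$ if $b>1$ |
| $H(u)$ | $\sinh u$ | $u/(1-u^2)$ for $u<1$, and $\infty$ otherwise |
| $h(y)$ | $e^{-a^2/2}\sinh(ay)$ | $\dfrac{ay}{(1+a^2)^2-a^2y^2}$, used only when $a<1$ |
| $y_*$ | $\infty$ | $a+a^{-1}$ |

The spectral $\mu_b$ is the limiting spectral measure of a spiked matrix in the direction of its spike (see Noiry, 2021). Its Stieltjes transform is
$$\int\frac{\mu_b(dy)}{\zeta-y}=\frac1{\zeta-S(\zeta)-b},\tag{6}$$
where $S$ is the transform of $\mathrm{sc}$.

In both cases $\mu_b$ has mean $b$ and dominates its reflection on $(0,\infty)$. The function $h$ is the odd part of $d\mu_a/d\mu_0$, and $h(y)/y$ increases to $\infty$ on $(0,y_*)$. Moreover,
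$$\int h\,d\mu_b=H(ab)\ \text{ when }H(ab)<\infty,\qquad\int h^2d\mu_0=H(a^2).\tag{7}$$
The entrywise identities are Gaussian integrals. The spectral ones follow from (6) at $\zeta=\pm y_*$, where $S=\pm a$.

For odd $f$, let $f[X]$ apply $f$ to the entries or singular values of $X$. Write $x=\sum b_ie_i$, where the $b_i\ge0$ are its absolute entries or singular values, and the $e_i$ are the corresponding signed unit entries or rank-one matrices.

**Lemma 2.** *Let $f(y)=\kappa y+f_0(y)$ with $f_0$ odd, bounded and continuous. Uniformly over $\|x\|^2\le\sqrt{\Lambda q}$,*
$$\mathbb E\langle f[x+Z/\omega],e_i\rangle=\int f\,d\mu_{b_i}+o(1).$$
*The error is uniform for $b_i$ in a bounded set, and for all $b_i$ if $f_0$ has compact support.*

*Proof.* The entrywise case and the linear part are exact. In the spectral case, take $x$ diagonal and $i=1$. Let $\mathbf X$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $X=x+Z/\sqrt q$ and $X^\top$. Let $\xi$ have entries $2^{-1/2}$ at the two indices of the first row and first column of $X$, and zeros elsewhere. Then $f_0[X]_{11}=\xi^\top f_0(\mathbf X)\xi$.

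Delete these two indices. Since $\|x\|^2=o(q)$, the Hoffman–Wielandt inequality shows that the empirical spectral law of the remaining matrix tends to $\mathrm{sc}$. For nonreal $\zeta$, the two diagonal blocks of its resolvent have equal traces. The rest of the first row and column of $X$ are independent $N(0,I/q)$ vectors, independent of that matrix. Their quadratic forms in the resolvent therefore tend to $S(\zeta)$, and their mixed form tends to $0$, with conditional variances $O(1/q)$.

The Schur complement formula now shows that $\xi^\top(\zeta-\mathbf X)^{-1}\xi$ differs from (6) with $b=b_1$ by $o(1)$ in probability. This is uniform in $b_1$, because the inverses involved have norm at most $1/|\operatorname{Im}\zeta|$. The functions $(\zeta-y)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, which handles compactly supported $f_0$. Tightness of the $\mu_b$ for bounded $b$ handles the other claim. $\square$

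Suppose $f$ is nonzero, odd and nondecreasing, with Lipschitz constant $C_f$. Then $X\mapsto\omega f[\sqrt nX/\omega]/(C_f\sqrt n)$ is the proximal map of a penalty $P_f$, which sums one convex function over the entries or singular values (Moreau, 1965; Lewis, 1995). Write $|f|_0=(\int f^2d\mu_0)^{1/2}$. The law of large numbers or the semicircle law gives $\mathbb E\|f[Z/\omega]\|=\sqrt q\,(|f|_0+o(1))$. Since $d/n\to\infty$, the penalty $P_f$ has
$$\frac{F'(\rho)}{N+4}=\sqrt{\alpha\log n}\ \frac{\Lambda^{-1}\,\mathbb E\langle f[\rho x+Z/\omega],x\rangle}{|f|_0+o(1)+O(\|x\|/\sqrt q)}.\tag{8}$$

### 5.1 Results on the minimax exponent

For $0<K<y_*$, let $f_K=h$ on $[-K,K]$ and $f_K(y)=yh(K)/K$ elsewhere. The tangent line argument below adapts a method from minimax signal detection (Ingster and Suslina, 2003).

**Theorem 5.** *In the setting of this section,*
$$R_n(\Theta_n)=n^{-\alpha H(\beta/\alpha)/2+o(1)},$$
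*where an infinite exponent means decay faster than every power of $n$. When the exponent is finite, the penalties $P_{f_K}$ come arbitrarily close to it as $K\uparrow y_*$. Exact recovery is possible for $\beta>\beta_*$ and impossible for $\beta<\beta_*$, where*
$$\beta_*=\alpha\operatorname{arcsinh}(2/\alpha)\quad\text{(entrywise)},\qquad\beta_*=\frac\alpha4\left(\sqrt{\alpha^2+16}-\alpha\right)\quad\text{(spectral)}.$$

*Proof.* The class shrinks as $\beta$ grows, so it suffices to treat $H(a^2)<\infty$.

*Upper bound.* Let $\gamma_1b-\gamma_0$ be the tangent to the convex function $b\mapsto H(ab)$ at $b=a$. Then $\gamma_0\ge0$ and $a\gamma_1-\gamma_0=H(a^2)$. The continuous functions $b\mapsto\int f_Kd\mu_b$ increase with $K$. Their limit is $H(ab)$: this follows from (7) when $H(ab)$ is finite, and from the atom of $\mu_b$ otherwise.

Once $\kappa=h(K)/K>\gamma_1$, these functions exceed the tangent for all large $b$, because $f_K(y)-\kappa y$ is bounded. Given $\varepsilon>0$, monotonicity in $K$ and compactness of the remaining range of $b$ show that, for all $K$ close to $y_*$,
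$$\int f_K\,d\mu_b\ge\gamma_1b-\gamma_0-\varepsilon\qquad\text{for all }b\ge0 .$$

Fix such a $K$ and let $\rho=1-\varepsilon$. For large $n$ and every $x$ in the class,
$$\mathbb E\langle f_K[\rho x+Z/\omega],x\rangle\ge\rho\gamma_1\|x\|^2-(\gamma_0+2\varepsilon)\Lambda\ge\frac{\|x\|^2}{a}\{H(a^2)-O(\varepsilon)\}.$$
If $\|x\|^2\le\sqrt{\Lambda q}$, the first inequality follows from Lemma 2 and $\sum b_i\le\Lambda$. Otherwise the left side is at least $\rho\kappa\|x\|^2-O(\Lambda)$ with $\Lambda=o(\|x\|^2)$, which again suffices. The second inequality uses $\Lambda\le\|x\|^2/a$.

Insert this into (8) and use $|f_K|_0^2\le H(a^2)$. The resulting lower bound increases with $\|x\|$, so it is smallest at $\|x\|^2=a\Lambda=o(q)$. Theorem 1 then applies with $s^2\ge(1-O(\varepsilon))\alpha H(a^2)\log n$ throughout $\Theta_n$.

*Lower bound.* In the entrywise case, let $E$ be a uniformly chosen signed unit entry. In the spectral case, let $E=\sigma\sigma'^\top/q$ for independent uniform sign vectors $\sigma,\sigma'$. Put $b=(1+\varepsilon)a$ and $m=\lfloor\Lambda/b\rfloor$, and take the prior $x=b(E_1+\dots+E_m)$ with independent copies of $E$. Then $\|x\|_\diamond\le\Lambda$. Also $\|x\|^2$ has mean $mb^2$ and variance at most $2m^2b^4/d$. So the prior probability of $\Theta_n$ tends to 1.

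In the experiment at time $(1+\varepsilon)n$, all the $E_i$ have the same posterior mean. Revealing $E_2,\dots,E_m$ can only increase the expected squared length of the posterior mean of $E_1$. With $\tilde b=b\sqrt{1+\varepsilon}$, it follows that
$$\mathbb E\|\mathbb E(M\mid X)\|^2\le\frac{\omega^2\Lambda^2}{n}\,I=\alpha qI\log n,\qquad I=\mathbb E\|\mathbb E(E\mid\tilde bE+Z/\omega)\|^2 .$$
We claim that $qI\le H(\tilde b^2)+o(1)$.

In the entrywise case, the likelihood ratio against pure noise is $\mathcal L=d^{-1}\sum_{i,j}e^{-\tilde b^2/2}\cosh(\tilde bZ_{ij})$. It is at least $e^{-\tilde b^2/2}$ and tends to 1 in probability. Hence
$$qI=\mathbb E\{e^{-\tilde b^2}\sinh^2(\tilde bZ_{11})/\mathcal L\}\to\sinh(\tilde b^2).$$

In the spectral case, $I$ is the mean square of the posterior mean of $\sigma_1\sigma_1'$. We use the bound of Abbe and Boix-Adserà (2020; Theorem 3.6 of the arXiv version). It applies to uniform signs on a graph whose edge products are observed through independent symmetric channels. It bounds this mean square by the probability that the two vertices are connected, when each edge is kept independently with probability equal to the same mean square for that edge alone.

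Here the graph is complete bipartite, and the edge probability is $\mathbb E\tanh^2(\tilde b^2/q+\tilde bZ_{11}/\sqrt q)\le(\tilde b^2+o(1))/q$. At most $q^{2j-2}$ paths of length $2j-1$ join the two vertices. For $\varepsilon$ small we have $\tilde b<1$, and summing over $j$ proves the claim.

The last statement of Theorem 3 now gives the lower bound as $\varepsilon\to0$. The thresholds solve $\alpha H(\beta/\alpha)=2$. $\square$

**Remark 3.** Both thresholds tend to 2 as $\alpha\to\infty$. This is the unconstrained threshold of Ndaoud (2022) in this regime.

### 5.2 Results on the usual norm penalties

The penalty $P=\lambda\omega\|\cdot\|_\diamond/\sqrt n$ equals $P_f$ for the soft threshold $f(y)=\operatorname{sign}(y)(|y|-\lambda)_+$. A positive fraction of the entries survives for every fixed $\lambda\ge0$. A positive fraction of the singular values survives for $\lambda<2$.

**Theorem 6.** *In the setting of this section, fix $\lambda\ge0$. In the spectral case assume $\lambda<2$ and $\beta<\alpha$. For $P=\lambda\omega\|\cdot\|_\diamond/\sqrt n$ there are means in $\Theta_n$ at which*
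$$\mathbb E\,\ell(\hat z^P,z)=n^{-c_\lambda\alpha H(\beta/\alpha)/2+o(1)},\qquad c_\lambda=\frac{(\int fh\,d\mu_0)^2}{|f|_0^2\,|h|_0^2},$$
*and the supremum of $c_\lambda$ over these $\lambda$ is less than 1. For each $\alpha$ there is therefore an interval of $\beta$ on which a convex penalty achieves exact recovery but none of these norm penalties does.*

*Proof.* Let $x$ have $\lfloor\Lambda/a\rfloor$ equal nonzero entries or singular values, with sum $\Lambda$. Their common value is at least $a$ and tends to $a$. So $x$ is in the class, and $\|x\|^2=o(q)$. By Lemma 2,
$$\Lambda^{-1}\mathbb E\langle f[x+Z/\omega],x\rangle\to\int f\,d\mu_a=\int fh\,d\mu_0>0 .$$
Together with $|f|_0>0$ and (8), this verifies the conditions of Theorem 2 with $s^2=(1+o(1))c_\lambda\alpha H(a^2)\log n$.

The soft threshold is not proportional to $h$, so $c_\lambda<1$. The function $c_\lambda$ is continuous in $\lambda$. It is at most $\int_{|y|>\lambda}h^2d\mu_0/|h|_0^2$, which vanishes as $\lambda$ approaches the end of its range. Hence $\sup_\lambda c_\lambda<1$. Finally, $h$ is continuous in $a$ as an element of $L^2(\mu_0)$, so this supremum is continuous in $\beta$. For $\beta$ slightly above $\beta_*$, the minimax exponent exceeds 1 while all these exponents are below 1. $\square$

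## 6. Concluding remarks

For matrix normal data with known common covariance, we have shown the following. (1) For a fixed number of clusters with known weights, the value of any assumption on the means is measured by the denoising gain. (2) For two symmetric clusters, the error of a convex penalty is controlled by its proximal map, and some convex penalty always attains the minimax exponent in the sense of Theorem 4. (3) The norm that defines a class can be a suboptimal penalty for it, at the tuning levels covered by Theorem 6.

Several questions are not settled here. The optimal penalty depends on $\Theta$ and $n$, and we have made it explicit only for the two balls. We have not treated the penalized likelihood with unequal weights, more clusters or estimated covariances, nor tuning levels that keep a vanishing fraction of the coordinates in Theorem 6. Our results also do not say when EM finds the global maximizer.
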